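\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf Distributed Optimization: Short Proofs\\ of the Intersection Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Shi, Proutiere and Johansson: over a fixed strongly connected digraph, first-order nodes can be steered to agree on a minimizer of a sum of convex functions exactly when the summands have a common minimizer. We prove each direction in one paragraph. Necessity holds because every node has a limiting velocity, which must be zero. Sufficiency follows by telescoping one inequality around a closed walk. We then treat arbitrary weights and uniformly jointly strongly connected graphs, by applying the same inequality at a point slightly displaced from a common minimizer. In both settings the states converge to a single optimal point. No invariance principle, Dini derivative or robust consensus theorem is used.
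\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that each of $N$ nodes sees the gradient of its own convex function $f_i$, together with a signal that vanishes when it agrees with its neighbors. Can a memoryless feedback law, shared by all nodes, make them agree on a minimizer of $\sum_i f_i$? The main theorem of Shi, Proutiere and Johansson \cite[Theorem 1]{spj} says that this is possible if and only if the sets $\arg\min f_i$ intersect. For directed graphs, their proof passes through a long analysis of switching networks. Our aim is an argument short enough to show why the criterion holds.

\subsection{Related Works}
In \cite{spj}, necessity is derived from the invariance of limit sets. Sufficiency is deduced from Theorem 4 there, on time-varying graphs, whose proof has four stages. The largest distance to a common minimizer is shown to be monotone. All the distances are shown to have the same limit. Each node is shown to approach its own solution set. Finally, a robust consensus theorem (see \cite{sj}) is invoked. The later paper \cite{spj2} retains the three lemmas behind this scheme.

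Proskurnikov and Cao \cite{pc} streamlined arguments of this kind by viewing squared distances as solutions of a Laplacian differential inequality, a viewpoint that we adopt in Section 5. Their Theorem 16 covers the case where $f_i$ is half the squared distance to a convex set. It combines a convergence theorem for the inequality, a Barbalat-type argument and robust consensus. Discrete-time counterparts for paracontractions appear in \cite{fm,pcc}.

A second line of work uses quadratic Lyapunov functions. These are standard on weight-balanced digraphs \cite{om,gc}, and it is well known that a strongly connected digraph can be balanced; see, e.g., \cite{rch}. For unbalanced projected consensus in discrete time, Nedi\'c and Liu \cite{nl} weight the squared distances by an absolute probability sequence, which is the Perron vector when the weights are constant. Section 4.3 belongs to this line, with a closed walk in place of the eigenvector.

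We borrow two further ideas. The gradient of a smooth convex program is constant on its solution set \cite{man}. Also, a limit point can be shown to be a limit by centering a monotone distance at it. This is the Fej\'er--Opial argument \cite{opial}, used as well in the proof of \cite[Theorem 3]{spj}.

\subsection{Main Contribution}
\begin{itemize}
\item We prove \cite[Theorem 1]{spj} under its original hypotheses, using the gradient inequality for convex functions and compactness in Euclidean space. The ingredients are classical. Their combination avoids limit-set invariance and all four stages above, and needs no Perron--Frobenius theory.
\item We give a single short proof of \cite[Theorems 3 and 4]{spj}, for the same control law and weights as in \cite{spj} and without an interior point assumption. Consensus is obtained first, from a displaced reference point, so robust consensus is never needed. We have not seen this step elsewhere.
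\end{itemize}
The approximation result \cite[Theorem 2]{spj} is a separate statement and is not considered here.

\subsection{Paper Organization}
Section 2 fixes terminology and proves two facts on convex functions. Section 3 recalls the model. Section 4 contains the whole proof of the main theorem. Section 5 deals with time-varying graphs, and Section 6 concludes.

\section{Preliminaries}

\subsection{Directed Graphs}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,N\}$ without loops, and let $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ be the set of {\it neighbors} of $i$. A {\it walk} is a sequence $i_0,\dots,i_K$ with every $(i_{k-1},i_k)\in\mathcal E$; it is {\it closed} if $i_K=i_0$. The digraph is {\it strongly connected} if a walk leads from each node to each other node. In that case, joining walks $1\to2\to\dots\to N\to1$ gives a closed walk that visits all nodes.

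\subsection{Convex Analysis}
A convex $C^1$ function $f:\R^m\to\R$ satisfies
\begin{equation}\label{grad}
f(w)\ge f(y)+\langle\nabla f(y),w-y\rangle,\qquad w,y\in\R^m,
\end{equation}
so its minimizers are the zeros of $\nabla f$. Part (i) below is standard, and part (ii) is a case of Mangasarian's observation \cite{man}.

\begin{lem}\label{convex}
Let $f_1,\dots,f_N:\R^m\to\R$ be convex and $C^1$, let $F=\sum_i f_i$, and suppose that $\arg\min F$ is nonempty and bounded. Then

(i) the sublevel sets of $F$ are bounded;

(ii) each $\nabla f_i$ is constant on $\arg\min F$.
\end{lem}
{\it Proof.} Fix $p\in\arg\min F$.

(i) For some $r,\gamma>0$ we have $F(y)\ge F(p)+\gamma$ on the sphere $|y-p|=r$. By convexity, $F(y)\ge F(p)+\gamma|y-p|/r$ outside it.

(ii) The functions $y\mapsto f_i(y)-f_i(p)-\langle\nabla f_i(p),y-p\rangle$ are nonnegative and add up to $F(y)-F(p)$. At any $q\in\arg\min F$ they therefore all attain their minimum value zero, and their gradients $\nabla f_i(q)-\nabla f_i(p)$ vanish. \hfill$\square$

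\section{Problem Definition}
The model and Assumptions A1--A4 are those of \cite{spj}.

\subsection{Objective}
Node $i$ holds a function $f_i:\R^m\to\R$, and the network seeks a minimizer of $F=\sum_i f_i$.

\medskip\noindent{\bf A1.} Each $f_i$ is convex, is $C^1$, and attains its minimum.

\medskip\noindent Additive constants affect nothing below, so we normalize $\min f_i=0$. We write
\[
X=\bigcap_{i=1}^N\arg\min f_i .
\]
Thus $F\ge0$, with equality exactly on $X$.

\subsection{Information Flow}
Node $i$ has a state $x_i(t)\in\R^m$ and observes
\[
g_i=\nabla f_i(x_i),\qquad n_i=\hbar_i(x_i,x_j:j\in\mathcal N_i)\in\R^l .
\]

\noindent{\bf A2.} Each $\hbar_i$ is continuous, and vanishes when $x_j=x_i$ for all $j\in\mathcal N_i$.

\medskip\noindent Our necessity proof allows any $l$. Our constructions, like those of \cite{spj}, have $l=m$.

\subsection{Computational Capacity}
The states evolve under a common control law:
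\begin{equation}\label{sys}
\dot x_i=\mathcal J(n_i,g_i),\qquad i=1,\dots,N.
\end{equation}

\noindent{\bf A3.} The map $\mathcal J:\R^l\times\R^m\to\R^m$ is continuous, and $\mathcal J(0,\cdot)$ is injective.

\subsection{Problem}
\begin{defn}
System (\ref{sys}) achieves global optimal consensus if, from every initial value $x(t_0)\in\R^{mN}$,
\[
\limsup_{t\to\infty}F(x_i(t))=\min F,\qquad \lim_{t\to\infty}|x_i(t)-x_j(t)|=0\qquad\text{for all } i,j.
\]
\end{defn}
The problem is to decide when $\hbar=(\hbar_1,\dots,\hbar_N)$ and $\mathcal J$ can be chosen to achieve this. Uniqueness of solutions plays no role: we prove necessity from one trajectory, and sufficiency for all trajectories.

\section{Fixed Graphs}

\subsection{Exact Solution}
\noindent{\bf A4.} The set $\arg\min F$ is nonempty and bounded.

\begin{thm}[Shi, Proutiere and Johansson]\label{main}
Let A1 and A4 hold, and let $\mathcal G$ be fixed and strongly connected. Then some $\hbar$ and $\mathcal J$ satisfying A2 and A3 achieve global optimal consensus if and only if $X\ne\emptyset$.
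\end{thm}

\subsection{Necessity}
Let $c_i$ be the value of $\nabla f_i$ on $\arg\min F$, given by Lemma \ref{convex}(ii). Since $\nabla F$ vanishes there, $\sum_i c_i=0$. Take a trajectory that reaches optimal consensus. It is bounded by Lemma \ref{convex}(i), and each of its limit points has the form $(p,\dots,p)$ with $p\in\arg\min F$. At every such point $n_i=0$ and $g_i=c_i$. By continuity,
\[
\lim_{t\to\infty}\dot x_i(t)=\mathcal J(0,c_i).
\]
A bounded function cannot have a derivative with a nonzero limit, so $\mathcal J(0,c_i)=0$ for every $i$. By A3 the $c_i$ are all equal, and hence all zero. Every minimizer of $F$ therefore lies in $X$. \hfill$\square$

\subsection{Sufficiency}
For weights $a_{ij}\ge0$ that vanish unless $j\in\mathcal N_i$, take $n_i=\sum_j a_{ij}(x_j-x_i)$ and $\mathcal J(n,g)=n-g$. Then A2 and A3 hold, and (\ref{sys}) reads
\begin{equation}\label{flow}
\dot x_i=\sum_j a_{ij}(x_j-x_i)-\nabla f_i(x_i).
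\end{equation}
For any $w\in\R^m$, put $v_i=|x_i-w|^2$. The identity $2\langle x_i-w,x_j-x_i\rangle=v_j-v_i-|x_j-x_i|^2$ and (\ref{grad}) give
\begin{equation}\label{basic}
\dot v_i\le\sum_j a_{ij}\big(v_j-v_i-|x_j-x_i|^2\big)+2f_i(w)-2f_i(x_i).
\end{equation}

Choose a closed walk $i_0,\dots,i_K$ that visits all nodes, and let $a_{ij}$ be the number of times it uses the arc $(j,i)$. Take any $w\in X$ and sum (\ref{basic}) over $i$. The differences $v_j-v_i$ telescope around the walk, leaving
\begin{equation}\label{tele}
\frac{d}{dt}\sum_i|x_i-w|^2\le-E(x),\qquad
E(x)=\sum_{k=1}^K|x_{i_k}-x_{i_{k-1}}|^2+2\sum_i f_i(x_i)\ge0 .
\end{equation}
Every trajectory is thus bounded, exists for all $t\ge t_0$, and has $\int_{t_0}^\infty E(x(t))\,dt<\infty$. Consequently it has a limit point at which $E=0$. Since the walk visits all nodes, this point is $(x_*,\dots,x_*)$ with $x_*\in X$. Now use (\ref{tele}) with $w=x_*$. The function $\sum_i|x_i(t)-x_*|^2$ is nonincreasing and tends to zero along a sequence of times, so it tends to zero. All nodes converge to $x_*$, which minimizes $F$. This completes the proof of Theorem \ref{main}. \hfill$\square$

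\begin{remark}
The weights above depend only on the graph. Theorem \ref{switch} below shows that any positive weights on the arcs also work, so the nodes need not know a closed walk.
\end{remark}

\begin{remark}
The necessity proof does not require an autonomous system, only that $n_i(t)\to0$. It therefore applies under arbitrary switching among finitely many graphs, each with its own rule satisfying A2.
\end{remark}

\section{Time-varying Graphs}
Now let the graph $\mathcal G(t)$, $t\ge0$, be piecewise constant. We use the dwell time and weight conditions labeled A6 and A8 in \cite{spj}.

\medskip\noindent{\bf A5.} Consecutive switching times are at least $\tau_D>0$ apart.

\medskip\noindent{\bf A6.} The weights $a_{ij}(t)$ are piecewise continuous. For some constants $a^*\ge a_*>0$, we have $a_{ij}(t)\in[a_*,a^*]$ if $(j,i)$ is an arc of $\mathcal G(t)$, and $a_{ij}(t)=0$ otherwise.

\begin{defn}
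$\mathcal G(t)$ is uniformly jointly strongly connected if, for some $T>0$, the arcs that occur during any interval $[t,t+T)$ form a strongly connected digraph on $\mathcal V$.
\end{defn}

Solutions of (\ref{flow}) are now locally absolutely continuous, and (\ref{basic}) holds almost everywhere.

\begin{thm}\label{switch}
Let A1, A5 and A6 hold, let $\mathcal G(t)$ be uniformly jointly strongly connected, and let $X\ne\emptyset$. Then along every trajectory of (\ref{flow}) all the $x_i(t)$ converge to one point of $X$. In particular, global optimal consensus is achieved.
\end{thm}

\subsection{Preliminary Lemmas}
Define the Laplacian by $(L(t)y)_i=\sum_j a_{ij}(t)(y_i-y_j)$ for $y\in\R^N$, and let $\Phi(t,s)$, $t\ge s$, be the transition matrix of $\dot y=-L(t)y$. The first lemma is a standard type of estimate for linear consensus (cf.\ \cite{mor}), which we prove for completeness.

\begin{lem}\label{pos}
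The matrix $\Phi(t,s)$ is nonnegative and its rows sum to one. There are $H,c>0$ such that $\Phi_{ij}(s+H,s)\ge c$ for all $i,j$ and $s\ge0$.
\end{lem}
{\it Proof.} The row sums equal one because $L\mathbf 1=0$. With $\alpha=Na^*$, the matrix $\Psi(t)=e^{\alpha(t-s)}\Phi(t,s)$ solves $\dot\Psi=(\alpha I-L)\Psi$, $\Psi(s)=I$. Since $\alpha I-L$ is entrywise nonnegative, so is $\Psi$, by Picard iteration. Hence $\dot\Psi_{ij}\ge a_{ik}\Psi_{kj}\ge0$ for all $i,j,k$.

Fix $j$, and put $\delta=\min\{1,a_*\tau_D\}$, $s_r=s+r(T+2\tau_D)$ and $S_r=\{i:\Psi_{ij}(s_r)\ge\delta^r\}$. Then $j\in S_0$ and $S_r\subseteq S_{r+1}$. If $S_r\ne\mathcal V$, some arc $(k,i)$ with $k\in S_r$ and $i\notin S_r$ occurs during $[s_r+\tau_D,s_{r+1}-\tau_D)$. By A5 it is present for a time at least $\tau_D$ within $[s_r,s_{r+1}]$. Thus $\Psi_{ij}(s_{r+1})\ge a_*\tau_D\delta^r$, and $i\in S_{r+1}$. It follows that $S_N=\mathcal V$. Take $H=N(T+2\tau_D)$ and $c=\delta^Ne^{-\alpha H}$. \hfill$\square$

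\medskip
In the second lemma it is essential that $w$ need not be a minimizer.

\begin{lem}\label{comp}
Along any solution of (\ref{flow}), for all $w\in\R^m$, all $i$ and all $t\ge s$,
\begin{equation}\label{key}
|x_i(t)-w|^2\le\sum_j\Phi_{ij}(t,s)\,|x_j(s)-w|^2+2(t-s)F(w).
\end{equation}
\end{lem}
{\it Proof.} Since $0\le f_i\le F$, inequality (\ref{basic}) gives $\dot v+Lv\le2F(w)\mathbf 1$ entrywise. Insert this into the variation of constants formula
\[
v(t)=\Phi(t,s)v(s)+\int_s^t\Phi(t,r)\big(\dot v(r)+L(r)v(r)\big)\,dr,
\]
and use $\Phi\ge0$ and $\Phi\mathbf 1=\mathbf 1$. \hfill$\square$

\subsection{Proof of Theorem \ref{switch}}
For every $w\in X$, inequality (\ref{key}) shows that $\max_i|x_i(t)-w|$ is nonincreasing. In particular, solutions are bounded and exist for all $t\ge t_0$. Translate coordinates so that $0\in X$. Then $V(t)=\max_i|x_i(t)|^2$ has a limit. Put $R=\sqrt{V(t_0)}$.

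\medskip\noindent{\it Step 1: consensus.} Given $s$, choose a node $i$ whose state $p=x_i(s+H)$ satisfies $|p|^2=V(s+H)$. For $\varepsilon>0$, apply (\ref{key}) with $t=s+H$ and $w=-\varepsilon p$, and expand both sides by the identity
\[
|y+\varepsilon p|^2=(1+\varepsilon)|y|^2-\varepsilon|y-p|^2+\varepsilon(1+\varepsilon)|p|^2 .
\]
The last term cancels because the rows of $\Phi$ sum to one. Using $\Phi_{ij}(s+H,s)\ge c$ and $|x_j(s)|^2\le V(s)$, and dividing by $\varepsilon$, we obtain
\begin{equation}\label{spread}
c\sum_j|x_j(s)-p|^2\le\frac{1+\varepsilon}{\varepsilon}\big(V(s)-V(s+H)\big)+\frac{2H}{\varepsilon}\max_{|w|\le\varepsilon R}F(w).
\end{equation}
The first term on the right tends to zero as $s\to\infty$. The second does not depend on $s$, and tends to zero with $\varepsilon$ because $F(0)=0$ and $\nabla F(0)=0$. The left side does not depend on $\varepsilon$, so it tends to zero as $s\to\infty$. Hence $|x_j(s)-x_k(s)|\to0$ for all $j,k$.

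\medskip\noindent{\it Step 2: convergence to a point of $X$.} Sum (\ref{basic}) over $i$ with $w=0$. By Step 1 and boundedness, $v_j-v_i\to0$, so
\[
\frac{d}{dt}\sum_i|x_i|^2\le o(1)-2\sum_i f_i(x_i).
\]
Since $\sum_i|x_i|^2$ cannot become negative, $\liminf_{t\to\infty}\sum_i f_i(x_i(t))=0$. Together with Step 1, this gives a limit point $(x_*,\dots,x_*)$ with $x_*\in X$. The nonincreasing function $\max_i|x_i(t)-x_*|$ therefore tends to zero. \hfill$\square$

\begin{remark}
In the proof of \cite[Theorem 3]{spj}, the limiting positions of the nodes are identified by their distances to several points of $X$, which requires $X$ to have an interior point. Step 1 is an infinitesimal form of that idea. Moving the reference point by order $\varepsilon$ reveals disagreement at order $\varepsilon$, whereas leaving $X$ costs only $o(\varepsilon)$.
\end{remark}

\section{Conclusions}
The intersection criterion of \cite{spj} rests on two elementary facts. The local gradients are constant on the optimal set, which gives necessity. Differences of squared distances cancel around a closed walk, which gives sufficiency. For prescribed or switching weights, the displaced reference point in (\ref{spread}) takes the place of that cancellation. These arguments give no convergence rate, and it would be of interest to see what (\ref{spread}) yields under growth conditions on $F$.

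\begin{thebibliography}{99}
\bibitem{spj} G. Shi, A. Proutiere and K. H. Johansson, Distributed optimization: convergence conditions from a dynamical system perspective, arXiv:1210.6685, 2012.

\bibitem{sj} G. Shi and K. H. Johansson, Robust consensus for continuous-time multiagent dynamics, {\it SIAM J. Control Optim.} 51 (2013), 3673--3691.

\bibitem{spj2} G. Shi, A. Proutiere and K. H. Johansson, Network synchronization with convexity, arXiv:1412.7011, 2014.

\bibitem{pc} A. V. Proskurnikov and M. Cao, Differential inequalities in multi-agent coordination and opinion dynamics modeling, arXiv:1610.03373, 2016.

\bibitem{fm} D. Fullmer and A. S. Morse, A distributed algorithm for computing a common fixed point of a finite family of paracontractions, arXiv:1703.05233, 2017.

\bibitem{pcc} A. V. Proskurnikov, G. Calafiore and M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465, 2019.

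\bibitem{om} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, {\it IEEE Trans. Automat. Control} 49 (2004), 1520--1533.

\bibitem{gc} B. Gharesifard and J. Cort\'es, Distributed continuous-time convex optimization on weight-balanced digraphs, arXiv:1204.0304, 2012.

\bibitem{rch} A. I. Rikos, T. Charalambous and C. N. Hadjicostis, Distributed weight balancing over digraphs, {\it IEEE Trans. Control Netw. Syst.} 1 (2014), 190--201.

\bibitem{nl} A. Nedi\'c and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585, 2014.

\bibitem{man} O. L. Mangasarian, A simple characterization of solution sets of convex programs, {\it Oper. Res. Lett.} 7 (1988), 21--26.

\bibitem{opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, {\it Bull. Amer. Math. Soc.} 73 (1967), 591--597.

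\bibitem{mor} L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010, 2004.
\end{thebibliography}

\end{document}
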